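\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Ree}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vt}{\vartheta}
\newcommand{\head}[1]{\par\medskip{\bf #1}.}
\newenvironment{pf}{\par\noindent{\bf Proof}: }{\hspace*{\fill}$\nabla$\par\medskip}

\begin{document}

\title{{\bf Adaptive Output Tracking of an Unknown Reference System under a Necessary and Sufficient Matching Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
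This paper constructs one adaptive output feedback controller that makes an unknown stabilizable and detectable linear plant track every bounded motion of an unknown detectable linear reference system, whenever some causal controller with full knowledge of both systems can do so. The controller measures the plant output and the input and output of the reference system. The plant may be nonminimum-phase and nonsquare. No order, relative degree, gain sign or excitation condition is needed. The plant signals stay bounded, the adapted parameters converge, and the tracking error tends to zero, also under bounded disturbances in a prescribed Orlicz class such as $L^2$. In general the controller stores past data. With a known bound on the orders and bounded $L^2$ disturbances, it is a finite-dimensional, locally Lipschitz differential equation. We also show that no well-posed deterministic controller has the same guarantee for all measurement noise tending to zero. These are existence results, with no bound on the transient.
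\end{abstract}

\bigskip
{\bf Keywords}: Adaptive control, model matching, nonminimum-phase plants, output tracking, unknown reference system.

\section{Problem Description}
Let the controlled system (plant) be
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+Bu(t)+d_x(t),\qquad y(t)=Cx(t),
\end{equation}
with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$, and let the reference system be
\begin{equation}\label{ref}
\dot x_m(t)=A_mx_m(t)+B_mu_m(t),\qquad y_m(t)=C_mx_m(t),
\end{equation}
with $x_m\in\mathbb R^{n_m}$, $u_m\in\mathbb R^{n_r}$ and $y_m\in\mathbb R^{n_y}$. Their transfer matrices are denoted by $G(s)$ and $G_m(s)$. All six matrices and both orders are unknown. The available signals are
\begin{equation}\label{meas}
w=\begin{bmatrix}\bar y\\ u\end{bmatrix}=\begin{bmatrix}y+d_y\\ u\end{bmatrix},\qquad
w_m=\begin{bmatrix}\bar y_m\\ \bar u_m\end{bmatrix}=\begin{bmatrix}y_m\\ u_m\end{bmatrix}+d_m,\qquad
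z=\begin{bmatrix}w\\ w_m\end{bmatrix},
\end{equation}
and $d=(d_x,d_y,d_m)$ collects the disturbance and the measurement noise. A motion of (\ref{ref}) is {\it admissible} if $u_m$ and $x_m$ are bounded. The control objective is that, for every admissible motion, $x$ and $u$ are bounded and $e(t)=y(t)-y_m(t)$ tends to zero.

\head{The existing adaptive solution}
Tao \cite[Theorem 5.1]{tao} achieves this objective for scalar signals and $d=0$, without knowing $G_m(s)$ or the derivatives of $y_m$. That theorem requires all zeros of $G(s)$ to be stable. Its designs use the system order, the relative degree $n^*$ of $G(s)$ and the sign of the high-frequency gain $k_p$. The relative degree $n_m^*$ of $G_m(s)$ must be at least $n^*$.

\head{The current adaptive control problem}
We call the pair (\ref{plant})--(\ref{ref}) {\it trackable} if, for $d=0$, $x(0)=0$ and each $x_m(0)$, some causal map from $u_m$ to $u$ achieves the objective for all admissible motions starting at $x_m(0)$. The map may be nonlinear, time-varying and discontinuous, and may depend on $x_m(0)$ and on all the matrices. Trackability is plainly necessary for adaptive tracking. The problem studied here is to find a single controller, depending on the systems only through $(n_u,n_y,n_r)$, that works for every trackable pair satisfying the stabilizability and detectability assumptions of Section 2.

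\head{A leader-follower tracking problem}
Suppose that a follower (\ref{plant}) and a leader (\ref{ref}) are vehicles of the same type, as are the two aircraft in the study of \cite{tao}. If the common transfer function has an unstable zero, the follower cannot track arbitrary signals, but it can reproduce whatever the leader does. The schemes of \cite{tao} cancel the plant zeros and do not apply. Since the leader is unknown too, it gives the designer no prior information on where that zero lies.

\section{Technical Background}
This section states the assumptions and the matching condition, and then gives the contributions, the organization and the related work.

A transfer matrix is called {\it stable} if it is real rational, proper, and has no poles in $\Ree s\ge0$. We write $W[f]$ for the response of $W(s)$ to $f$ from a zero initial state. If $W$ is stable, $\|W\|_1$ is $|W(\infty)|$ plus the $L^1$ norm of the impulse response of $W-W(\infty)$. Signals are measurable, their suprema are essential suprema, and $a_+=\max\{a,0\}$.

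\head{Model matching background}
Throughout the paper we use:
\begin{description}
\item[] {\bf Assumption (A1)}: $(A,B)$ is stabilizable and $(A,C)$ is detectable.
\item[] {\bf Assumption (A2)}: $(A_m,C_m)$ is detectable, and the reference motion is admissible.
\end{description}
Choose $F$ such that $A_F=A+BF$ is Hurwitz.

The reference system need not be stabilizable, so we first put it in a convenient form. Let $X_r$ be its reachable subspace. Let $X_b$ be the subspace of initial states whose free motion is bounded modulo $X_r$. This subspace is $A_m$-invariant and contains $X_r$ and every admissible motion. We restrict (\ref{ref}) to $X_b$, which preserves detectability and does not raise the order. Choose $F_m$ such that $A_m+B_mF_m$ is Hurwitz on $X_r$. Each eigenvalue of $A_m+B_mF_m$ is then either stable, or imaginary and semisimple. Hence, in suitable coordinates $x_m=(\xi,\eta)$ and with $v=u_m-F_mx_m$,
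\begin{equation}\label{normal}
\dot\xi=A_s\xi+B_sv,\qquad \dot\eta=S\eta,\qquad y_m=C_s\xi+C_0\eta,
\end{equation}
where $A_s$ is Hurwitz and $S=-S^T$. The admissible motions are exactly those with $v$ bounded. If $(A_m,B_m)$ is stabilizable, as in \cite{tao}, then $\eta$ is absent. Put
\[
N(s)=C(sI-A_F)^{-1}B,\qquad N_m(s)=C_s(sI-A_s)^{-1}B_s .
\]
\begin{description}
\item[] {\bf Condition (M)}: There are a stable $Q(s)$ and constant matrices $\Pi$, $\Gamma$ such that
\begin{gather}
N(s)Q(s)=N_m(s),\label{M1}\\
\Pi S=A\Pi+B\Gamma,\qquad C\Pi=C_0.\label{M2}
\end{gather}
\end{description}
These are the classical stable model matching equation \cite{morse73,vid} and the regulator equations \cite{francis}. Theorem \ref{thm:iff} will show that (M) is equivalent to trackability. In particular, it does not depend on the choices of $F$ and $F_m$.

\head{Disturbance classes}
The designer fixes a dead-zone level $\delta\ge0$ and a convex function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ and $0<\Phi(a)\le a^2$ for $a>0$. The basic choice is $\delta=0$ and $\Phi(a)=a^2$. The Luxemburg norm
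\[
\|f\|_{\Phi,t}=\inf\Big\{\rho>0:\int_0^t\Phi(|f(\tau)|/\rho)\,d\tau\le1\Big\}
\]
is nondecreasing in $t$ and in $|f|$, and is at most the $L^2[0,t]$ norm. We write $\|f\|_\Phi$ when $t=\infty$, and $f\in L^\Phi$ if this is finite.
\begin{description}
\item[] {\bf Assumption (A3)}: $d$ is bounded, and $|d(t)|\le\kappa\delta+\beta(t)$ for some unknown $\kappa\ge0$ and some unknown nonnegative $\beta\in L^\Phi$.
\end{description}
For $\delta>0$, every bounded $d$ satisfies (A3). For $\delta=0$, the choice $\Phi(a)=\int_0^a be^{-1/b}db$ admits every bounded $d$ that lies in some $L^p$ with $p<\infty$. Any prescribed bounded envelope $\beta(t)\to0$ can also be admitted. Indeed, let $l(b)$ be the measure of $\{t:\beta(t)>b\}$ and take $\Phi(a)=\int_0^a b(1+l(b))^{-1}db$. Then $\int_0^\infty\Phi(\beta)\,dt\le(\sup\beta)^2/2$.

Let $\mathcal Z$ be the set of nonnegative locally integrable $\beta$ with $\int_t^{t+1}\beta\,d\tau\to0$. We use three elementary facts.
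\begin{description}
\item[(F1)] Every nonnegative $\beta\in L^\Phi$ lies in $\mathcal Z$. This is Jensen's inequality on $[t,t+1]$.
\item[(F2)] Let $W$ be stable and $|f|\le a+\beta$ with $a\ge0$ and $\beta\in\mathcal Z$. Then $|W[f]|\le\|W\|_1a+\beta'$, where $\beta'\in\mathcal Z$ and $\|\beta'\|_\Phi\le\|W\|_1\|\beta\|_\Phi$. If $W$ is strictly proper, $\beta'$ is bounded. Here $\beta'$ is the convolution of $\beta$ with the modulus of the impulse response, which decays exponentially, and the norm bound is again Jensen's inequality.
\item[(F3)] If $f$ is Lipschitz and $|f|\le a+\beta$ with $\beta\in\mathcal Z$, then $\limsup_{t\to\infty}|f(t)|\le a$. Indeed, a fixed excess over $a$ would persist on intervals of a fixed length.
\end{description}

\head{Contributions of this paper}
Under (A1)--(A3), the results are as follows.
\begin{enumerate}
\item For $\delta=0$, one adaptive controller achieves the objective for every trackable pair, and its parameters converge (Theorems \ref{thm:main} and \ref{thm:iff}). This removes from \cite[Theorem 5.1]{tao} the stable-zero assumption, the knowledge of the order, $n^*$ and the sign of $k_p$, the restriction to scalar signals, and the stabilizability of the reference system. For $\delta>0$, bounded disturbances give bounded signals and an asymptotic error of order $\delta$.
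\item If a bound on $n+n_m$ is known, $\delta=0$ and $\Phi(a)=a^2$, the controller is a finite-dimensional, locally Lipschitz system with bounded states, without switching or probing (Section \ref{sec:finite}).
\item The disturbance class cannot be enlarged to all noise tending to zero, for any well-posed deterministic controller (Theorem \ref{thm:noise}).
\item For $d=0$, a switching variant that uses exact tests on the data tracks exponentially for every trackable pair (Proposition \ref{prop:exp}).
\end{enumerate}

\head{Paper organization}
Section 3 parametrizes the controller, and Section 4 gives the adaptive law. Section 5 proves the closed-loop properties. Section 6 contains examples.

\head{Literature review}
The closest works are \cite{tao} and its extension \cite{taoext}. We keep their controller structure, which is linear in filtered signals of both systems, and replace the gradient adaptive law. The multivariable linear designs of \cite{taoext} require a square plant with stable zeros, a known interactor and information on the high-frequency gain matrix. For minimum-phase plants, an unknown gain sign is treated in \cite{mm}, and an unknown relative degree in \cite{mmg}. The discrete-time scheme of \cite{hb} allows unstable zeros but uses their values.

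Miller and Davison \cite{md} showed that nonlinear time-varying control does not relax the linear solvability conditions for asymptotic model matching. The necessity of (\ref{M1}) is therefore in essence their result, and we include a proof for the present setting. For a given reference model, they concluded that the plant must have a known bound on its relative degree and unstable zeros in a finite set. Condition (M) imposes the same relations between the two systems, but our controller is not told the bound or the set. Wang, Baldi and van Waarde \cite{wbv} proved that solvability of the matching equations is equivalent to the existence of a convergent adaptive law, for discrete-time state feedback with a known reference model. For regulation with an unknown exosystem, see \cite{lw} for a known plant and \cite{dd} for an unknown one. There the reference is generated autonomously, whereas $u_m$ here is a free signal. To our knowledge, the sufficiency of (M) for output feedback with both systems unknown is new.

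Several tools come from earlier work. Moving along a dense parameter path by means of one monotone scalar is M\aa rtensson's idea for adaptive stabilization \cite{mart}. Density suffices there because the stabilizing gains form an open set. Exact matching is not an open condition, so we use a path that passes through every point. It is a variant of Schoenberg's space-filling curve \cite{schoen}; such curves are also used in global optimization \cite{ss}. Testing a candidate against all past data is the principle of unfalsified control \cite{st} and of consistent model chasing \cite{ho}. The observer formulas in Section 3 are the standard ones for coprime factors \cite{vid}.

\section{Output Feedback Controller Parametrization}
\subsection{Controller Structure}
Let $\lambda=1/(s+1)$. The set $\{\Ree s\ge0\}\cup\{\infty\}$ corresponds to the disc $\mathcal D=\{|\lambda-\frac12|\le\frac12\}$. Thus a real rational function of $\lambda$ is stable exactly when it has no pole in $\mathcal D$.

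A {\it parameter} consists of a scalar polynomial $p$ and five polynomial matrices in $\lambda$:
\[
H=\begin{bmatrix}H_1\\H_2\end{bmatrix}\ \text{with } H(0)=I,\qquad
V=\begin{bmatrix}V_{11}&V_{12}\\V_{21}&V_{22}\end{bmatrix},\qquad K,\qquad R,\qquad T.
\]
The matrices $H$ and $V$ are square, with blocks of sizes $n_y$ and $n_u$. The matrix $K$ is $n_u\times(n_y+n_r)$, $R$ is $n_y\times(n_y+n_r)$, and $T$ is $n_y\times n_y$. Here $H_1$ and $R$ model the two systems, and $(H_2,K)$ is a controller. The triple $(V,T,p)$ will certify that this controller works for these models.

We list all coefficients other than $H(0)$, by increasing powers of $\lambda$, as a finitely supported real sequence $\vt=(\vt_1,\vt_2,\ldots)$. The {\it degree} of $\vt$ is the highest power of $\lambda$ that occurs. For a sequence or a polynomial matrix, $|\cdot|_1$ is the sum of the absolute values of all coefficients.

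\head{Control law}
The law associated with $\vt$ is $H_2[w]=K[w_m]$. Since $H(0)=I$, it has the explicit form
\begin{equation}\label{law}
u=-\sum_{i=1}^{\ell}H_{2,i}\,\lambda^i[w]+\sum_{i=0}^{\ell}K_i\,\lambda^i[w_m]=\theta^T\omega .
\end{equation}
Here $\ell$ is any bound on the degree, $H_{2,i}$ and $K_i$ are the coefficients of $\lambda^i$, and $\omega$ stacks the signals in the two sums.

\head{Estimation error and matching defect}
With $E_m=[I,0]$, so that $E_mw_m=\bar y_m$, define
\begin{gather}
\epsilon(\vt,t)=\begin{bmatrix}\epsilon_1\\ \epsilon_2\end{bmatrix}
=\begin{bmatrix}H_1[w](t)\\ R[w_m](t)\end{bmatrix},\label{eps}\\
g(\vt)=|VH-pI|_1+|V_{12}K-pE_m-TR|_1+\Big(1-\min_{\lambda\in\mathcal D}|p(\lambda)|\Big)_+ .\label{g}
\end{gather}
The norm $|\cdot|_1$ is submultiplicative, and $|\lambda|\le1$ on $\mathcal D$. Hence $g$ is Lipschitz on $|\cdot|_1$-bounded sets, uniformly in the degree. Each filter $\lambda^i$ has $L^2$ gain one, so
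\begin{equation}\label{lip}
\|\epsilon(\vt,\cdot)-\epsilon(\vt',\cdot)\|_{L^2[0,t]}\le|\vt-\vt'|_1\,\|z\|_{L^2[0,t]} .
\end{equation}

\head{Tracking error equation}
Fix $\vt$ with $g(\vt)=0$, so that $1/p$ is stable. For any locally bounded input $u$, put $\nu=u-\theta^T\omega=H_2[w]-K[w_m]$. From $VH=pI$ we get
\begin{equation}\label{weq}
w=\frac Vp\begin{bmatrix}\epsilon_1\\ K[w_m]+\nu\end{bmatrix}.
\end{equation}
The first block row, with $V_{12}K=pE_m+TR$, gives
\begin{equation}\label{eeq}
\bar y-\bar y_m=\frac{V_{11}}p[\epsilon_1]+\frac Tp[\epsilon_2]+\frac{V_{12}}p[\nu].
\end{equation}
These identities hold whether or not $\vt$ describes the true systems. This is why no excitation will be needed.

\subsection{Nominal Parameters}
We first bound the order of $Q$.

\begin{lem}\label{lem:order}
If (\ref{M1}) has a stable solution, then it has one with a realization of order at most $n+n_m$ and a Hurwitz state matrix $A_Q$.
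\end{lem}
\begin{pf}
Put $\mathcal A=\diag(A_F,A_s)$, $\mathcal B=[B^T,0]^T$, $\mathcal E=[0,B_s^T]^T$ and $\mathcal C=[C,-C_s]$. Then (\ref{M1}) reads $\mathcal C(sI-\mathcal A)^{-1}(\mathcal BQ+\mathcal E)=0$.

Form the cascade of a minimal realization of $q=Q[v]$ with $\dot\chi=\mathcal A\chi+\mathcal Bq+\mathcal Ev$, and restrict it to its reachable subspace. This gives a realization $(A_c,B_c,C_c,D_c)$ of $Q$ with $A_c$ Hurwitz. The map $P$ from its state to $\chi$ satisfies
\begin{equation}\label{inter}
PA_c=\mathcal AP+\mathcal BC_c,\qquad PB_c=\mathcal BD_c+\mathcal E,\qquad \mathcal CP=0 .
\end{equation}
Conversely, any realization satisfying (\ref{inter}) solves (\ref{M1}), because the first two identities give $P(sI-A_c)^{-1}B_c=(sI-\mathcal A)^{-1}(\mathcal BQ+\mathcal E)$.

Choose coordinates in which $A_c+A_c^T<0$. Let the columns of $O$ be an orthonormal basis of $(\ker P)^\perp$, so that $POO^T=P$. Then $(O^TA_cO,O^TB_c,C_cO,D_c)$ satisfies (\ref{inter}) with $PO$ in place of $P$. The matrix $A_Q=O^TA_cO$ has negative definite symmetric part, and its size is $\operatorname{rank}P\le n+n_m$.
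\end{pf}

\begin{lem}\label{lem:nom}
Under (A1), (A2) and (M), there is a parameter $\vt^*$ of degree at most $\ell^*=3(n+n_m)$ with $g(\vt^*)=0$ such that, for every locally bounded $u$,
\begin{equation}\label{epsstar}
\epsilon(\vt^*,t)=W_d[d](t)+\epsilon_0(t).
\end{equation}
Here $W_d$ is stable, and $\epsilon_0$ is a combination of the functions $t^ie^{-t}$, $0\le i<\ell^*$, with coefficients linear in $(x(0),x_m(0))$. The parameter $\vt^*$, the matrix $W_d$ and these linear maps depend only on the two systems.
\end{lem}
\begin{pf}
Choose $L$ and $L_m$ such that $A-LC$ and $A_m-L_mC_m$ are Hurwitz, and take $Q$ from Lemma \ref{lem:order}. For arbitrary signals $w$ and $w_m$, consider the observers
\begin{align*}
\dot{\hat x}&=A\hat x+Bu+L\iota, & \iota&=\bar y-C\hat x,\\
\dot{\hat x}_m&=A_m\hat x_m+B_m\bar u_m+L_m\iota_m, & \iota_m&=\bar y_m-C_m\hat x_m,
\end{align*}
started at zero. With $\hat x_m=(\hat\xi,\hat\eta)$, put
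\[
q=u-F\hat x,\qquad \hat v=\bar u_m-F_m\hat x_m,\qquad q_m=Q[\hat v]+(\Gamma-F\Pi)\hat\eta .
\]
The maps $H^0:w\mapsto(\iota,q)$, $R^0:w_m\mapsto\iota_m$ and $K^0:w_m\mapsto q_m$ are stable, and $H^0=I$ at $s=\infty$. Since $\dot{\hat x}=A_F\hat x+L\iota+Bq$, the inverse of $H^0$ is
\[
V^0=I+\begin{bmatrix}C\\F\end{bmatrix}(sI-A_F)^{-1}[L,\ B],\qquad\text{so that } V^0_{12}=N .
\]

Split $L_m$ into blocks $L_s$ and $L_0$ according to (\ref{normal}). Then
\[
\dot{\hat\xi}=A_s\hat\xi+B_s\hat v+L_s\iota_m,\qquad \dot{\hat\eta}=S\hat\eta+L_0\iota_m .
\]
By (\ref{M2}), $B(\Gamma-F\Pi)=(sI-A_F)\Pi-\Pi(sI-S)$. Together with (\ref{M1}), this gives
\begin{align*}
NQ[\hat v]&=C_s\hat\xi-C_s(sI-A_s)^{-1}L_s[\iota_m],\\
N(\Gamma-F\Pi)[\hat\eta]&=C_0\hat\eta-C(sI-A_F)^{-1}\Pi L_0[\iota_m].
\end{align*}
Adding these and using $C_m\hat x_m=\bar y_m-\iota_m$, we obtain $V^0_{12}K^0-E_m=T^0R^0$, where
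\[
T^0=-I-C_s(sI-A_s)^{-1}L_s-C(sI-A_F)^{-1}\Pi L_0 .
\]

It remains to clear denominators. For a Hurwitz $k\times k$ matrix $X$, let $\pi_X(\lambda)=\det(I-\lambda(X+I))$. This polynomial has degree at most $k$, equals one at $\lambda=0$, and has no zero in $\mathcal D$. Moreover, $\pi_X\,(sI-X)^{-1}=\lambda\adj(I-\lambda(X+I))$ is a polynomial of degree at most $k$ with no constant term. Put
\[
\pi_1=\pi_{A-LC}\,\pi_{A_m-L_mC_m}\,\pi_{A_Q},\qquad \pi_2=c_0\,\pi_{A_F}\pi_{A_s},
\]
with $c_0$ so large that $|\pi_1\pi_2|\ge1$ on $\mathcal D$. Define $\vt^*$ by
\[
(H,K,R)=\pi_1(H^0,K^0,R^0),\qquad (V,T)=\pi_2(V^0,T^0),\qquad p=\pi_1\pi_2 .
\]
Then $H(0)=I$, $g(\vt^*)=0$, and all degrees are at most $\ell^*$.

Finally, $\epsilon(\vt^*,\cdot)=\pi_1[(\iota,\iota_m)]$. Along (\ref{plant}), the error $\tilde x=x-\hat x$ satisfies
\[
\dot{\tilde x}=(A-LC)\tilde x+d_x-Ld_y,\qquad \iota=C\tilde x+d_y .
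\]
The state $x(0)$ contributes to $\epsilon_1$ the signal with Laplace transform $\pi_1C(sI-A+LC)^{-1}x(0)$. This is a polynomial in $\lambda$ of degree at most $\ell^*$ with no constant term. The same argument applies to $x_m-\hat x_m$, which is driven by $d_m$. This proves (\ref{epsstar}).
\end{pf}

\section{Adaptive Control Designs}
The set $\{g=0\}$ is nonconvex and has empty interior. We search it along a curve.

\subsection{The Parameter Curve}
Let $\psi(a)=\max\{-1,\min\{1,2\cos2\pi a\}\}$ and $b(\sigma)=\lfloor\sigma\rfloor+(2(\sigma-\lfloor\sigma\rfloor)-1)_+$. The function $b$ is Lipschitz, $b(\sigma)\le\sigma$, and $b=k$ on $[k,k+\frac12]$ for each integer $k$. For $\sigma\ge0$ and $r\ge0$, define the parameter $\gamma(\sigma,r)$ by
\begin{equation}\label{curve}
\gamma_i(\sigma,r)=(b(\sigma)-i)_+\sum_{j\ge1}(2^{-j}-r^2)_+\,\psi\big(4^{\,2^i(2j-1)}\sigma\big),\qquad i\ge1 .
\end{equation}

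\begin{lem}\label{lem:curve}
(i) $\gamma_i(\sigma,r)=0$ for $i\ge\sigma$, and $|\gamma(\sigma,r)|_1\le\sigma^2/2$. The map $\gamma$ is continuous, and it is locally Lipschitz where $r>0$.

(ii) $|\gamma(\sigma,r)-\gamma(\sigma,0)|_1\le2\sigma^2r$.

(iii) For each parameter $\vt$ and each sufficiently large integer $k$, there is $\sigma\in[k,k+\frac12]$ with $\gamma(\sigma,0)=\vt$.
\end{lem}
\begin{pf}
The series in (\ref{curve}) converges uniformly and is locally a finite sum where $r>0$. Also $\sum_{i\ge1}(\sigma-i)_+\le\sigma^2/2$. This gives (i). Part (ii) follows from
\[
\sum_{j\ge1}\min\{2^{-j},r^2\}\le r\sum_{j\ge1}2^{-j/2}\le3r .
\]

For (iii), take $k$ so large that $\vt_i=(k-i)_+a_i$ with $|a_i|\le1$ for all $i$. Expand $a_i=\sum_{j\ge1}2^{-j}a_{ij}$ with $a_{ij}=\pm1$. The integers $2^i(2j-1)$ are distinct. Set $c_l=2$ if $l=2^i(2j-1)$ and $a_{ij}=-1$, and $c_l=0$ for all other $l\ge0$. Let $\sigma=k+\sum_{l\ge0}c_l4^{-l-1}$.

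The fractional part of $4^l\sigma$ lies in $[0,\frac16]$ if $c_l=0$, and in $[\frac12,\frac23]$ if $c_l=2$. On these intervals $\psi$ equals $1$ and $-1$, respectively. Since $c_0=0$, we also have $b(\sigma)=k$. Hence $\gamma_i(\sigma,0)=\vt_i$ for all $i$.
\end{pf}

\subsection{Design for Unknown Orders}\label{sec:general}
{\bf Adaptive control law}. The controller has two scalar adaptive states, $\sigma$ and $m$. It applies (\ref{law}) with the current coefficients:
\begin{equation}\label{alaw}
u(t)=\theta^T(t)\omega(t),\qquad \vt(t)=\Theta(\sigma(t),m(t)),\qquad
\Theta(\sigma,m)=\gamma\Big(\sigma,\frac1{2(1+\sigma^2)m}\Big).
\end{equation}
By Lemma \ref{lem:curve}, the degree of $\vt(t)$ is at most $\sigma(t)$, and
\begin{equation}\label{approx}
|\Theta(\sigma,m)-\gamma(\sigma,0)|_1\le1/m .
\end{equation}

\head{Adaptive parameter update law}
We measure the fit of a frozen parameter to all past data by
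\[
J(\vt,\sigma,t)=\big\|(|\epsilon(\vt,\cdot)|-\delta\sigma)_+\big\|_{\Phi,t}.
\]
With $\sat(a)=\min\{1,a_+\}$, the update law is
\begin{align}
\dot m&=1+|z|^2, & m(0)&=1,\label{mdot}\\
\dot\sigma&=\sat\big(J^2(\vt(t),\sigma,t)+m\,g(\vt(t))-\sigma\big), & \sigma(0)&=0 .\label{sdot}
\end{align}
Thus $\sigma$ is both the position on the curve and the misfit that is tolerated. As $m$ grows, the curve is refined and the condition $g=0$ is enforced more strictly. By (\ref{lip}),
\begin{equation}\label{Jlip}
|J(\vt,\sigma,t)-J(\vt',\sigma',t)|\le\sqrt{m(t)}\,|\vt-\vt'|_1+\delta\sqrt t\,|\sigma-\sigma'| .
\end{equation}
This design stores the past of $z$, from which $J$ and any newly needed filter output are computed. The state $m$ grows without bound, but it can be stored as $1/m$.

\subsection{Design Using a Bound on the Orders}\label{sec:finite}
Suppose that $\bar n\ge n+n_m$ is known, and take $\delta=0$ and $\Phi(a)=a^2$. Put $\ell=3\bar n$, and set to zero all coordinates of $\gamma$ that belong to powers of $\lambda$ above $\ell$. Lemma \ref{lem:curve} remains true, with (iii) restricted to parameters of degree at most $\ell$. These include $\vt^*$.

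Let $\zeta=(z,\lambda[z],\ldots,\lambda^\ell[z])$. Then $\epsilon(\vt,t)=\Psi(\vt)\zeta(t)$ for a matrix $\Psi$ affine in $\vt$. In terms of $\mu=1/m$ and $\Omega=\mu\int_0^t\zeta\zeta^Td\tau$, the law (\ref{mdot})--(\ref{sdot}) becomes
\begin{equation}\label{ode}
\begin{aligned}
\dot\mu&=-\mu^2(1+|z|^2),\qquad\quad \dot\Omega=\mu\big(\zeta\zeta^T-(1+|z|^2)\Omega\big),\\
\dot\sigma&=\sat\Big(\frac{\tr[\Psi(\vt)\Omega\Psi^T(\vt)]+g(\vt)}{\mu}-\sigma\Big),\qquad \vt=\Theta(\sigma,1/\mu),
\end{aligned}
\end{equation}
with $\mu(0)=1$, $\Omega(0)=0$ and $\sigma(0)=0$. Together with the filters, this is a finite-dimensional time-invariant controller, locally Lipschitz on $\{\mu>0,\ \sigma\ge0\}$. Along solutions, $0<\mu\le1$, $\Omega\ge0$ and $\tr\Omega\le\ell+1$.

\section{Adaptive Control System Properties}
The results of Sections 5.1--5.3 hold, with the same proofs, for the designs of Sections \ref{sec:general} and \ref{sec:finite}.

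\subsection{Adaptive Law Properties}
\begin{lem}\label{lem:adapt}
Under (A1)--(A3) and (M), the closed loop has a unique solution on $[0,\infty)$, and the following hold.

(i) $\sigma(t)$ is nondecreasing and has a limit $\sigma_\infty\le\bar\sigma$. The number $\bar\sigma$ depends only on the two systems and on upper bounds for $|x(0)|$, $|x_m(0)|$, $\kappa$ and $\|\beta\|_\Phi$.

(ii) $\vt(t)$ converges to $\vt_\infty=\gamma(\sigma_\infty,0)$, and $g(\vt_\infty)=0$.

(iii) $|\epsilon(\vt_\infty,t)|\le\bar\sigma\delta+\beta_\infty(t)$ for some nonnegative $\beta_\infty\in L^\Phi$.
\end{lem}
\begin{pf}
We show that the solution exists, that $\sigma$ cannot pass a certain point, and that the limit has the stated properties.

\head{Existence}
On an interval $[0,t_1]$ we have $\sigma\le t_1$, so only finitely many filters enter the loop. The right-hand side of the closed-loop equations is measurable in $t$. It is locally Lipschitz in the state history for the supremum norm, by Lemma \ref{lem:curve}(i) and because $\|\cdot\|_{\Phi,t}$ is dominated by the $L^2[0,t]$ norm. Picard iteration gives a unique local solution. Since $|\vt(t)|_1\le t_1^2/2$, the plant and the filters form a linear system with bounded coefficients and bounded inputs on $[0,t_1]$. Hence there is no finite escape.

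\head{A barrier for $\sigma$}
By (\ref{epsstar}), (A3), (F1) and (F2),
\[
|\epsilon(\vt^*,t)|\le c_1\delta+\beta_1(t),\qquad \|\beta_1\|_\Phi\le c_2,
\]
where $c_1=\|W_d\|_1\kappa$ and $c_2=\|W_d\|_1\|\beta\|_\Phi+\|\epsilon_0\|_{L^2}$. Let $c_3$ be a Lipschitz constant of $g$ on the unit $|\cdot|_1$-ball about $\vt^*$. By Lemma \ref{lem:curve}(iii), there are an integer
\[
k\ge\max\{c_1,\ (c_2+1)^2+c_3\}
\]
and a point $\sigma^*\in[k,k+\frac12]$ with $\gamma(\sigma^*,0)=\vt^*$. Put $\bar\sigma=k+1$.

Since $\sigma^*\ge c_1$, we have $J(\vt^*,\sigma^*,t)\le c_2$. From (\ref{approx}), (\ref{Jlip}), $g(\vt^*)=0$ and $m\ge1$, it follows that for every $t$
\begin{equation}\label{barrier}
J(\Theta(\sigma^*,m(t)),\sigma^*,t)\le c_2+1,\qquad m(t)\,g(\Theta(\sigma^*,m(t)))\le c_3 .
\end{equation}
Now regard $z$ and $m$ along the actual solution as given functions of time. Then (\ref{sdot}) is a scalar equation $\dot\sigma=f(t,\sigma)$. The function $f$ is locally Lipschitz in $\sigma$, uniformly on bounded time intervals. By (\ref{barrier}) and the choice of $k$, we have $f(t,\sigma^*)=0$ for all $t$. So the constant $\sigma^*$ is a solution, and uniqueness gives $\sigma(t)\le\sigma^*$. Since $\dot\sigma\ge0$, this proves (i).

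\head{The limit}
As $m(t)\ge1+t$, (\ref{approx}) and the continuity of $\gamma$ give $\vt(t)\to\vt_\infty$. Because $\sigma$ is bounded, there are times $t_j\to\infty$ at which the right-hand side of (\ref{sdot}) is less than one. At these times,
\[
J^2(\vt(t_j),\sigma(t_j),t_j)+m(t_j)\,g(\vt(t_j))\le\bar\sigma+1 .
\]
Hence $g(\vt_\infty)=0$, which proves (ii).

Fix $t$. Since $J$ is nondecreasing in its last argument, $J^2(\vt(t_j),\sigma(t_j),t)\le\bar\sigma+1$ whenever $t_j\ge t$. Letting $j\to\infty$ and using (\ref{Jlip}) at this fixed $t$, we get $J^2(\vt_\infty,\sigma_\infty,t)\le\bar\sigma+1$. Letting $t\to\infty$ gives (iii), with $\beta_\infty=(|\epsilon(\vt_\infty,\cdot)|-\delta\sigma_\infty)_+$.
\end{pf}

\subsection{Closed-loop System Properties}
\begin{thm}\label{thm:main}
Under (A1)--(A3) and (M), the adaptive controller (\ref{alaw}), (\ref{mdot}), (\ref{sdot}) ensures, for all initial states, that $x$, $u$, $\omega$, $\sigma$ and the controller degree are bounded, that $\vt(t)$ converges, and that
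\[
\limsup_{t\to\infty}|y(t)-y_m(t)|\le c\,\delta .
\]
The constant $c$ depends only on the two systems and on upper bounds for $|x(0)|$, $|x_m(0)|$, $\kappa$ and $\|\beta\|_\Phi$. In particular, $\lim_{t\to\infty}(y(t)-y_m(t))=0$ when $\delta=0$.
\end{thm}
\begin{pf}
The claims about $\sigma$, the degree and $\vt(t)$ follow from Lemma \ref{lem:adapt}. Fix $\ell$ in (\ref{law}) to bound the degree of every $\vt(t)$. We apply (\ref{weq}) and (\ref{eeq}) with the constant parameter $\vt_\infty$, for which
\[
\nu(t)=(\theta(t)-\theta_\infty)^T\omega(t).
\]

\head{Boundedness}
The entries $\lambda^i[w_m]$ of $\omega$ are bounded. By (\ref{weq}), the entries $\lambda^i[w]$, $i\ge1$, are outputs of stable and strictly proper filters driven by $\epsilon_1$, $w_m$ and $\nu$. By Lemma \ref{lem:adapt}(iii), (F1) and (F2), there is a constant $c_4$ such that
\[
\sup_{[0,t]}|\omega|\le c_4+c_4\sup_{[0,t]}|\nu|\qquad\text{for all } t .
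\]
Choose $t_0$ such that $c_4|\theta(t)-\theta_\infty|\le\frac12$ for $t\ge t_0$. Then
\[
\sup_{[0,t]}|\omega|\le c_4+c_4\sup_{[0,t_0]}|\nu|+\tfrac12\sup_{[0,t]}|\omega| .
\]
Thus $\omega$ and $u$ are bounded, and $\nu(t)\to0$.

Since $H(0)=I$, the signal $\bar y-\epsilon_1$ is a fixed linear function of $\omega$. Hence $|\bar y|$ is at most a constant plus an element of $\mathcal Z$. Applying (F2) to
\[
\dot x=(A-LC)x+L(\bar y-d_y)+Bu+d_x
\]
shows that $x$ is bounded.

\head{Tracking}
We have $|e|\le|\bar y-\bar y_m|+2|d|$. By (\ref{eeq}), (A3), Lemma \ref{lem:adapt}(iii), (F1) and (F2),
\[
|e(t)|\le\big(\bar\sigma\,\|[V_{11},T]/p\|_1+2\kappa\big)\delta+\beta_2(t),\qquad \beta_2\in\mathcal Z .
\]
The derivative $\dot e$ is bounded, so (F3) removes $\beta_2$ in the limit.

It remains to make the constant uniform. The parameter $\vt_\infty$ lies in the compact set $\{\gamma(\sigma,0):0\le\sigma\le\bar\sigma\}\cap\{g=0\}$. On this set $1/p$ is stable, and $\|[V_{11},T]/p\|_1$ is continuous because inversion is continuous for the norm $\|\cdot\|_1$. It is therefore bounded there.
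\end{pf}

\begin{rem}\rm
The limit $\vt_\infty$ need not equal $\vt^*$, and it need not identify either system. Neither $x$ nor $x_m$ is measured, so the theorem covers all four measurement cases of \cite{tao}. \hspace*{\fill}$\Box$
\end{rem}

\begin{rem}\rm
The curve (\ref{curve}) oscillates rapidly, the Lipschitz constant of the update law grows with time, and the transient may be extremely large. The theorem identifies the prior knowledge that adaptive tracking needs. When the assumptions of \cite{tao} hold, its gradient schemes are far easier to implement. \hspace*{\fill}$\Box$
\end{rem}

\subsection{Necessity of the Matching Condition}
We need an averaging identity. Let $W$ be stable, $f$ bounded and $\varpi$ real. Integrating the derivative of $e^{-\ii\varpi t}$ times the state of $W$ gives, uniformly over bounded intervals $\mathcal I\subset[0,\infty)$,
\begin{equation}\label{avg}
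\int_{\mathcal I}e^{-\ii\varpi t}W[f](t)\,dt=W(\ii\varpi)\int_{\mathcal I}e^{-\ii\varpi t}f(t)\,dt+O(1).
\end{equation}

\begin{thm}\label{thm:iff}
Under (A1) and (A2), the following are equivalent.

(i) The pair (\ref{plant})--(\ref{ref}) is trackable.

(ii) Condition (M) holds.

(iii) The adaptive controller with $\delta=0$ achieves the control objective for every $x(0)$, every admissible reference motion and every bounded $d\in L^\Phi$.
\end{thm}
\begin{pf}
Theorem \ref{thm:main} shows that (ii) implies (iii). The adaptive controller is causal, so (iii) implies (i). Assume (i).

\head{The regulator equations}
Take $v=0$ and $\xi(0)=0$, and let $\eta(0)$ run through the standard basis. Collecting the plant responses as columns gives bounded matrix functions $X$ and $U$ with $\dot X=AX+BU$ and $CX-C_0e^{St}\to0$. Along some sequence $t_j\to\infty$, the averages of $Xe^{-St}$ and $Ue^{-St}$ over $[0,t_j]$ converge, say to $\Pi$ and $\Gamma$. Then $C\Pi=C_0$. Averaging the identity $\frac d{dt}(Xe^{-St})=(AX+BU-XS)e^{-St}$ gives $A\Pi+B\Gamma-\Pi S=0$. This is (\ref{M2}).

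\head{Reduction of (\ref{M1}) to a scalar problem}
Take $x_m(0)=0$. Each bounded $v$ causally determines a bounded $q=u-Fx$ with $e=N[q]-N_m[v]\to0$.

The stable scalar transfer functions form a principal ideal domain \cite{vid}. So $N$ has a Smith form $N=U_1\Delta U_2$, where $U_1^{\pm1}$ and $U_2^{\pm1}$ are stable and $\Delta$ is rectangular diagonal. Fix $i$ and $j$. Let $a=\Delta_{ii}$, with $a=0$ if row $i$ has no diagonal entry, and let $h=(U_1^{-1}N_m)_{ij}$. Both are strictly proper. It suffices to show that $h$ is $a$ times a stable function.

Let only the $j$th component of $v$ be nonzero, and take the $i$th components of $U_2[q]$ and $U_1^{-1}[e]$. Keeping the same letters, we obtain a causal map from bounded scalar $v$ to bounded scalar $q$ such that
\begin{equation}\label{scalar}
e=a[q]-h[v]\to0 .
\end{equation}

\head{The imaginary axis and infinity}
Choose one input $v$ with $|v|\le1$ that, for every positive rational $\varpi$, equals $\cos\varpi t$ on arbitrarily long intervals. Averaging (\ref{scalar}) over these intervals with (\ref{avg}) gives
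\[
|h(\ii\varpi)|\le2\,|a(\ii\varpi)|\,\sup|q| .
\]
By continuity and symmetry, this holds for all real $\varpi$. If $a=0$, then $h=0$ and we are done. Otherwise $h/a$ is proper and has no imaginary pole.

\head{The open right half-plane}
Suppose that $h/a$ has a pole $s_0$ with $\Ree s_0>0$. Let $k\ge0$ be the order of vanishing of $h$ at $s_0$. Then $a$ vanishes there to an order greater than $k$.

Given any bounded $v$ and any $t_0$, compare $v$ with $v$ plus the unit pulse on $(t_0,t_0+1]$. By causality, the difference of the two signals $q$ vanishes on $[0,t_0]$, and it is bounded. After a time shift by $t_0$, its Laplace transform $\tilde q(s)$ is therefore analytic in $\Ree s>0$. The shifted difference $\tilde e$ of the two errors has transform $a(s)\tilde q(s)-h(s)(1-e^{-s})/s$. Differentiating $k$ times at $s_0$ gives
\[
\int_0^\infty(-t)^ke^{-s_0t}\tilde e(t)\,dt=-h^{(k)}(s_0)\,\frac{1-e^{-s_0}}{s_0}\ne0 .
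\]
Hence $\sup|\tilde e|>2c_5$, for a constant $c_5>0$ independent of $v$ and $t_0$. So one of the two inputs gives $|e(t_1)|>c_5$ at some $t_1\ge t_0$.

Start from $v=0$ and $t_0=0$. Keep the input just found, replace $t_0$ by $t_1+1$, and repeat. The limiting input takes values in $\{0,1\}$. By causality, later pulses do not alter earlier errors, so $|e|>c_5$ at arbitrarily large times. This contradicts (\ref{scalar}) and proves (\ref{M1}).
\end{pf}

\begin{cor}\label{cor:siso}
Let both systems be single-input single-output, stabilizable and detectable, with $G\ne0$ and $G_m\ne0$. Then the statements of Theorem \ref{thm:iff} hold if and only if $n_m^*\ge n^*$ and every zero of $G(s)$ in $\Ree s\ge0$ is a zero of $G_m(s)$ of at least the same multiplicity.
\end{cor}
\begin{pf}
Here (\ref{M2}) is void, and (\ref{M1}) says that $N_m/N$ is stable. We have $N=C\adj(sI-A)B/\det(sI-A_F)$. All hidden modes of the plant are stable, so $N$ has the same relative degree and the same zeros in $\Ree s\ge0$ as $G$. The same holds for $N_m$ and $G_m$.
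\end{pf}

The systems of \cite[Theorem 5.1]{tao} form the case in which $G(s)$ has no such zero.

\subsection{A Limit on the Disturbance Class}
Theorem \ref{thm:main} tolerates any decay envelope that is fixed before the design. We show that no controller tolerates all of them, even for the stable minimum-phase plants
\begin{equation}\label{family}
G_{\varpi,\rho}(s)=\frac{s^2+2\rho\varpi s+\varpi^2}{(s+1)(s+\varpi)^2},\qquad \varpi>0,\quad 0<\rho\le1 .
\end{equation}
These have $n^*=1$ and $k_p=1$, and $\rho=1$ gives $G_0(s)=1/(s+1)$. Take $G_m=G_0$, zero initial states, $|u_m|\le1$, $d_x=0$ and $d_m=0$. Call a deterministic causal controller {\it well posed} if, for each plant (\ref{family}), each such $u_m$ and each bounded $d_y$, the loop has exactly one bounded solution on every finite interval $[0,t]$.

\begin{thm}\label{thm:noise}
Suppose that a well-posed controller achieves the control objective for all plants (\ref{family}) whenever $d_y$ is bounded and vanishes after a finite time. Then, for every $d_0>0$, there are signals $u_m$ and $d_y$ with $|u_m|\le1$, $|d_y|\le d_0$ and $d_y(t)\to0$ for which $u$ is unbounded on the plant $G_0$.
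\end{thm}
\begin{pf}
We have $G_{\varpi,\rho}(\ii\varpi)=\rho\,G_0(\ii\varpi)$ and
\begin{equation}\label{close}
\|G_{\varpi,\rho}-G_0\|_1\le\Big\|\frac s{s+1}\Big\|_1\Big\|\frac{2\varpi}{(s+\varpi)^2}\Big\|_1=\frac4\varpi .
\end{equation}
We build $u_m$ and $d_y$ inductively, starting from $t_1=0$. Suppose that they are defined on $[0,t_j]$. Let $u$ be the resulting input of $G_0$, and let $U_j=\sup_{[0,t_j]}|u|$, with $U_1=0$. Set
\[
\rho_j=\frac1{4(U_j+1)},\qquad \varpi_j=\frac{8j(U_j+1)}{d_0},\qquad G_j=G_{\varpi_j,\rho_j}.
\]

Consider an auxiliary experiment on the plant $G_j$. Continue $u_m$ as $\cos\varpi_jt$ for $t>t_j$. Let the noise be $d_y+(G_0-G_j)[u]$ on $[0,t_j]$ and zero afterwards. By uniqueness, the controller sees the same measurement and produces the same $u$ on $[0,t_j]$. By hypothesis, in this experiment $u$ is bounded and $G_j[u]-G_0[u_m]\to0$. Then (\ref{avg}) at the frequency $\varpi_j$ gives
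\[
\sup|u|\ge\frac1{2\rho_j}=2(U_j+1).
\]
Hence $\tau=\sup\{t:\sup_{[0,t]}|u|\le U_j+1\}$ is finite, and $\tau\ge t_j$.

By (\ref{close}), the continuous signal $(G_j-G_0)[u]$ is bounded by $d_0/(2j)$ on $[0,\tau]$. It is therefore bounded by $d_0/j$ on $[0,t_{j+1}]$ for some $t_{j+1}>\tau$. On $(t_j,t_{j+1}]$, keep this $u_m$ and define $d_y=(G_j-G_0)[u]$. Then $u$ also solves the loop with the plant $G_0$ on $[0,t_{j+1}]$, and $U_{j+1}>U_j+1$.

If the times $t_j$ were bounded, extending $u_m$ and $d_y$ by zero would contradict well-posedness. So $t_j\to\infty$, $d_y(t)\to0$, and $u$ is unbounded.
\end{pf}

In particular, one design cannot have both the exact tracking of the case $\delta=0$ and the boundedness under all bounded noise of the case $\delta>0$.

\subsection{Extension: Exponential Tracking with Exact Data}
Let $d=0$. Let $\mathcal K_{\ell,t}$ be the set of parameters of degree at most $\ell$ for which $\epsilon(\vt,\cdot)$ agrees almost everywhere on $[0,t]$ with a combination of the functions $\tau^ie^{-\tau}$, $0\le i<\ell$. This set is affine or empty, and it shrinks as $t$ grows.

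Consider the following rule, applied at $t=0,1,2,\ldots$. If $t>0$ and the current pair $(\ell,\vt)$ satisfies $\vt\in\mathcal K_{\ell,t}$, keep it. Otherwise take the least $\ell$ for which $\mathcal K_{\ell,t}$ contains a zero of $g$, and select such a zero as $\vt$. Between these times, apply (\ref{law}).

\begin{prop}\label{prop:exp}
Under (A1), (A2), (M) and $d=0$, the number of changes of $\vt$ under this rule is bounded in terms of $n$, $n_m$ and the signal dimensions. The signals $x$, $u$ and $\omega$ are bounded, and $e(t)\to0$ exponentially, with constants that may depend on the trajectory.
\end{prop}
\begin{pf}
By Lemma \ref{lem:nom}, $\vt^*\in\mathcal K_{\ell^*,t}$ for all $t$. So the rule is well defined, and $\ell$ is nondecreasing and at most $\ell^*$. Between two successive selections with the same $\ell$, the affine set $\mathcal K_{\ell,t}$ has lost a point, so its dimension has dropped. This bounds the number of changes.

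Let $\vt_\infty$ be the last selection. It lies in $\mathcal K_{\ell,t}$ for every $t$. The functions $\tau^ie^{-\tau}$ are linearly independent on $[0,1]$, so $\epsilon(\vt_\infty,\cdot)$ is one fixed combination of them on $[0,\infty)$. The signal $\nu$ vanishes after the last change. Boundedness follows as in Theorem \ref{thm:main}, and (\ref{eeq}) gives the exponential decay.
\end{pf}

This rule tests exact equalities, and we make no robustness claim for it.

\section{Illustrative Examples}
The examples below are analytical; no simulation is reported.

\head{An unknown unstable zero}
Consider minimal realizations of
\[
G(s)=\frac{k_p(s-z_0)}{(s-1)(s+2)},\qquad G_m(s)=\frac{s-z_0}{(s+3)^2},
\]
where $k_p\ne0$ and $z_0\ge0$, $z_0\ne1$, are unknown. Choose $F$ with $\det(sI-A_F)=(s+1)^2$, and $F_m=0$. Then $Q(s)=(s+1)^2/(k_p(s+3)^2)$ solves (\ref{M1}). For bounded $d\in L^2$, the controller (\ref{ode}) with $\bar n=4$ therefore achieves the objective for all these pairs and all bounded $u_m$. None of the pairs satisfies the assumptions of \cite{tao} or \cite{taoext}.

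\head{Approximate matching}
Suppose that the leader's zero is $z_0+\varepsilon$ with $\varepsilon\ne0$. By Corollary \ref{cor:siso}, no causal controller tracks all its motions exactly. However, its output differs from that of the matched leader by $\varepsilon(s+3)^{-2}[u_m]$, which can be counted as measurement noise. If $|\varepsilon|\sup|u_m|\le9\delta$ and there is no other noise, then (A3) holds with $\kappa=1$ and $\beta=0$. The asymptotic tracking error is then at most $(c+1)\delta$, with $c$ from Theorem \ref{thm:main}.

\head{Identical vehicles}
If the leader and the follower have the same stabilizable and detectable model, take $F_m=F$ and $Q=I$. Condition (M) then holds whatever the order, the zeros and the rank of the common transfer matrix.

\section{Concluding Remarks}
We have shown that, for a stabilizable and detectable linear plant and a detectable linear reference system with measured input and output, adaptive tracking of all bounded reference motions is possible exactly when tracking is possible with known parameters. The controller fits models of both systems together with a polynomial certificate of stability and matching, and a monotone scalar law makes this fit converge. The result holds for bounded disturbances in a prescribed Orlicz class, and it cannot be extended to all vanishing noise by a well-posed deterministic controller. Whether the same class of systems admits a computationally efficient adaptive law with useful transient bounds is not settled here.

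\end{document}
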